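# How Many Smoothness Classes Can One Estimator of a Time-Varying Parameter Serve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying coefficient in the class $\mathrm{TVP}(\alpha)$ of Nishi (2024) can be estimated at a given date with error $O_p(T^{-\alpha/(2\alpha+1)})$, but a fixed bandwidth achieves this for only one $\alpha$. We determine which sets of values of $\alpha$ a single estimator can serve. First, at any fixed error probability, the exact rates are attainable on a set if and only if it is countable. We also characterize the sets attainable under a slowly diverging penalty. Second, we find the exact constant. Serving a set $A$ amounts to replacing the noise variance $\sigma^2$ by $2d\sigma^2\log\log T$, where $d$ is the packing dimension of $A$. Correlation between the coefficient and the errors leaves this constant unchanged. Third, if the smoothness is itself random, $d$ becomes the upper box dimension of $A$, and it is multiplied by exactly four when the smoothness may depend on the errors.

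## 1 Introduction

Consider the regression
$$
y_i=x_i'\beta_{T,i}+\varepsilon_i,\qquad i=1,\dots,T, \tag{1}
$$
whose $p\times1$ coefficient changes over time. Kernel estimation of this model goes back to Robinson (1989), and Giraitis, Kapetanios and Yates (2014) treat stochastic coefficients.

Nishi (2024) places smooth functions, random walks, breaks and their mixtures on one scale of classes, $\mathrm{TVP}(\alpha)$, $\alpha>0$. These classes are defined by bounds in probability. They require no moments of the coefficient and allow it to depend on the errors. With bandwidth $h$, the kernel estimator has error $O_p(h^\alpha+(Th)^{-1/2})$, and Nishi concludes that the bandwidth trades the rate of convergence against the size of the class that can be estimated.

We ask what remains of this trade-off when every estimator is allowed. How large can the set of values of $\alpha$ be on which one estimator attains its proper rate, and what notion of size governs the loss?

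The classical theory of adaptation does not answer this question, because it uses moment losses. Under squared error, two Hölder classes already force a factor $\log T$, and a continuum forces no more in order (Lepski, 1990; Brown and Low, 1996). Lepski and Spokoiny (1997) obtain the exact constant in that regime, and Shihab and Habib (2026) give a recent treatment.

Two works are closer to ours. Cai and Low (2006) show that fully rate-optimal adaptation can be possible when accuracy is measured at a fixed error probability. The absence of a penalty for finitely many classes is their finding. Armstrong (2015) shows that testing at a point over an interval of Hölder exponents costs a factor $\log\log T$, as global testing does (Spokoiny, 1996). To our knowledge, neither a characterization of the attainable sets nor the exact constant in probability has been given.

We make three contributions. The first is a description of the attainable sets (Theorem 2). The exact $O_p$ rate can hold for only one $\alpha$. At any fixed error probability it can hold on a set if and only if the set is countable. One estimator can thus serve all rational $\alpha$, but none can serve an interval, however short. Under a diverging penalty, the criterion is the metric entropy of the set at resolution $1/\log T$.

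The second is the exact constant (Theorem 3). We attach to each estimator a price $d(\alpha)$, the coefficient of $2\sigma^2\log\log T$ in its error bound. A price profile $D$ is attainable if and only if
$$
\dim_P\{\alpha:D(\alpha)\le s\}\le s\qquad\text{for all }s\ge0,
$$
where $\dim_P$ is packing dimension.

The third concerns endogeneity (Theorem 4). A coefficient that depends on the errors costs no more than an exogenous one. A smoothness index that depends on the errors has a price exactly four times that of an exogenous random index.

Section 2 defines the classes and the measures of size. Section 3 presents the estimator and the two characterizations. Section 4 treats random smoothness and implications for bandwidth selection, and Section 5 concludes. Proofs are in Appendix A. Appendix B shows that the restrictions in Theorem 2 persist for fixed Hölder functions.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $a_+=\max(a,0)$, and $\Phi$ is the standard normal distribution function. We write $\lambda_T=\log\log T$. Positive constants $c$ and $C$ may change from line to line, and $T$ is always taken large.

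## 2 Smoothness Classes and Their Size

Fix $\tau\in(0,1)$ and a unit vector $\ell$. We estimate
$$
\theta_T=\ell'\beta_{T,t},\qquad t=\lfloor T\tau\rfloor .
$$
For $a\ge0$, let $\omega_T(a)=\max_{|i-t|\le a}\|\beta_{T,i}-\beta_{T,t}\|$.

**Definition 1.** An array $\beta_{T,i}=O_p(1)$ belongs to $\mathrm{TVP}(\alpha)$ if, for every date $t'$ and every sequence $a_T\to\infty$ with $a_T=o(T)$,
$$
\max_{|i-t'|\le a_T}\|\beta_{T,i}-\beta_{T,t'}\|=O_p\big((a_T/T)^\alpha\big).
$$
It belongs to $\mathrm{TVP}(\alpha,L)$ if, in addition, $\omega_T(a_T)\le\{L+o_p(1)\}(a_T/T)^\alpha$ for every such sequence.

The first class is Nishi's type-a class. The radius $L$ is needed only to state exact constants.

**Remark 1.** Unlike the ordinary Hölder condition, Definition 1 is nontrivial for $\alpha>1$, because paths may jump at random dates. Our upper bounds use the condition only at date $t$. The arrays used for the lower bounds in Theorems 2 and 3 satisfy it uniformly over all dates.

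Let $\psi_T$ be a penalty with $1\le\psi_T\le\log T$, and put
$$
\rho_T(\alpha)=(\psi_T/T)^{\alpha/(2\alpha+1)}.
$$

**Definition 2.** Let $q\in[0,1)$. An estimator $\hat\theta_T$ *serves* $\alpha$ with penalty $\psi_T$ at level $q$ if, for every array in $\mathrm{TVP}(\alpha)$,
$$
\lim_{B\to\infty}\limsup_{T\to\infty}P\big(|\hat\theta_T-\theta_T|>B\rho_T(\alpha)\big)\le q .
$$
A set $A\subset(0,\infty)$ is *attainable* if one estimator serves every $\alpha\in A$.

Level $q=0$ means $\hat\theta_T-\theta_T=O_p(\rho_T(\alpha))$. No uniformity over arrays or over $\alpha$ is required.

Let $N_T(A)$ be the least number of intervals of length $1/\log T$ that cover $A$. The upper box dimension and the packing dimension (Tricot, 1982) are
$$
\overline{\dim}_BA=\limsup_{T\to\infty}\frac{\log N_T(A)}{\lambda_T},\qquad
\dim_PA=\inf\Big\{\sup_m\overline{\dim}_BA_m:\ A\subset\bigcup_{m\ge1}A_m\Big\}.
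$$

**Example 1 (A list of models).** Any countable set has packing dimension $0$. Its box dimension can be positive: $\{1/2+1/k:k\ge1\}$ has box dimension $1/2$.

**Example 2 (A range of smoothness).** A nondegenerate bounded interval has both dimensions equal to $1$. The interval $[1/2,1]$ runs from the rescaled random walk to differentiable functions.

**Example 3 (Thin uncountable sets).** A translate of the middle-thirds Cantor set has packing dimension $\log2/\log3$. The positive Liouville numbers have Lebesgue measure zero and Hausdorff dimension zero, but packing dimension $1$.

## 3 Asymptotics

### 3.1 Assumptions

Write $\xi_i=x_i\varepsilon_i$. All upper bounds hold under the following condition.

**Assumption 1.**

(a) $\{\xi_i\}$ is a martingale difference sequence for some filtration $\{\mathcal F_i\}$, and $\sup_iE(\|x_i\|^4+\|\xi_i\|^2)<\infty$.

(b) There are positive definite matrices $\Omega,\Sigma$ and constants $C,\kappa>0$ such that each of the sequences
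$$
\zeta_i=x_ix_i'-\Omega,\qquad \zeta_i=\xi_i\xi_i'-\Sigma,\qquad \zeta_i=E[\xi_i\xi_i'\mid\mathcal F_{i-1}]-\Sigma
$$
satisfies, for integers $0\le a<\min(t,T-t)$,
$$
E\Big\|\frac1{2a+1}\sum_{|i-t|\le a}\zeta_i\Big\|\le C\{(a+1)^{-\kappa}+(a/T)^\kappa\}.
$$

Part (b) is a law of large numbers with some polynomial rate. It permits conditional heteroskedasticity and smoothly changing second moments. The dependence of $\beta_{T,i}$ on the regressors and errors is unrestricted. We set $\sigma^2=\ell'\Omega^{-1}\Sigma\Omega^{-1}\ell$.

All lower bounds hold in the following special case, even when $\sigma$ is known.

**Assumption 2.** $x_i\equiv1$, $\ell=1$, and the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$.

### 3.2 The estimator

We index kernel estimators by the window $n=Th\in[n_-,n_+]$, where $n_-=\exp\sqrt{\log T}$ and $n_+=T/n_-$. A window suits the smoothness
$$
\alpha(n)=\frac{\log n}{2\log(T/n)},
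$$
which solves $n=T^{2\alpha/(2\alpha+1)}$. We tie the kernel to the window:
$$
K_{n,i}=\Big(1-\Big|\frac{i-t}{n}\Big|^{\alpha(n)}\Big)_+,\qquad w_{n,i}=\frac{K_{n,i}}{\sum_jK_{n,j}} .
$$
This is the optimal recovery kernel for a Hölder class (Korostelev, 1993; Donoho, 1994). Its two relevant integrals are
$$
\mu_\alpha=\int(1-|u|^\alpha)_+\,du=\frac{2\alpha}{\alpha+1},\qquad
v_\alpha=\int(1-|u|^\alpha)_+^2\,du=\frac{4\alpha^2}{(\alpha+1)(2\alpha+1)} .
$$
Define
$$
\hat\Omega_n=\sum_iw_{n,i}x_ix_i',\qquad \hat\beta_n=\hat\Omega_n^{-1}\sum_iw_{n,i}x_iy_i,\qquad \hat s_n=\hat\sigma\|w_n\| .
$$
Here $\hat\sigma^2=\ell'\hat\Omega_{n_-}^{-1}\hat\Sigma\hat\Omega_{n_-}^{-1}\ell$ and $\hat\Sigma=\sum_iw_{n_-,i}\,x_ix_i'(y_i-x_i'\hat\beta_{n_-})^2$. If a required inverse does not exist, the final estimate is set to zero.

A *budget* is a finite set $\mathcal N\subset[n_-,n_+]$ with weights $\pi_n\ge(\log T)^{-3}$ whose total $Q_T=\sum_{n\in\mathcal N}\pi_n$ is at most one. It is nonrandom and may depend on $T$.

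**Algorithm 1.**

1. For $n\in\mathcal N$, put $z_n=\sqrt{2\log(2/\pi_n)}$ and $I_n=[\ell'\hat\beta_n-z_n\hat s_n,\ \ell'\hat\beta_n+z_n\hat s_n]$.
2. Start from $\ell'\hat\beta_n$ for the longest window.
3. Visit the other windows from longest to shortest, each time replacing the current value by the nearest point of $I_n$. Call the result $\tilde\theta_T$.

The algorithm is a variant of Lepski's method in the interval form of Goldenshluger and Nemirovski (1997). Summable weights are a standard device in model selection (Barron, Birgé and Massart, 1999).

**Theorem 1.** *Let Assumption 1 hold, and let the coefficient belong to $\mathrm{TVP}(\alpha)$ for some $\alpha>0$. There is a constant $C_0$, depending only on $\Omega$ and $\Sigma$, such that, with probability at least $1-Q_T-o(1)$,*
$$
|\tilde\theta_T-\theta_T|\le C_0\min_{n\in\mathcal N}\Big\{\omega_T(n)+\frac{z_n}{\sqrt n}\Big\}.
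$$

### 3.3 The trade-off between rate and size

In Theorems 2 and 3, the "if" statements hold under Assumption 1 and are achieved by Algorithm 1. The "only if" statements hold for all estimators under Assumption 2.

**Theorem 2.** *Let $A\subset(0,\infty)$.*

*(a) If $\psi_T\equiv1$ and $q=0$, then $A$ is attainable if and only if it has at most one point.*

*(b) If $\psi_T\equiv1$ and $0<q<1$, then $A$ is attainable if and only if it is countable.*

*(c) If $\psi_T\to\infty$ and $0\le q<1$, then $A$ is attainable if and only if it is a countable union of sets $A_m$, each satisfying $\log N_T(A_m)=O(\psi_T)$.*

Part (a) is a standard contiguity argument, included for comparison. By part (c), the penalty $\lambda_T$ suffices for all $\alpha>0$ at once, and no penalty $o(\lambda_T)$ suffices for an interval.

### 3.4 The exact constant

Let $p=1$, and define
$$
R_T(\alpha,L,d)=L^{1/(2\alpha+1)}\left(\frac{2d\sigma^2\lambda_T}{v_\alpha T}\right)^{\alpha/(2\alpha+1)} .
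$$
The *price* of an estimator at $\alpha$ is the infimum of those $d>0$ for which
$$
P\big(|\hat\theta_T-\theta_T|>R_T(\alpha,L,d)\big)\to0
$$
for every $L>0$ and every array in $\mathrm{TVP}(\alpha,L)$. The price is infinite if there is no such $d$.

**Theorem 3.** *Let $p=1$, and let $D:(0,\infty)\to[0,\infty]$ be any function. There is an estimator with price at most $D(\alpha)$ at every $\alpha$ if and only if*
$$
\dim_P\{\alpha:D(\alpha)\le s\}\le s\qquad\text{for all }s\ge0. \tag{2}
$$

The estimator needs neither $L$ nor $\sigma$. The lower bound uses one value of $L$ and coefficients independent of the errors. Thus neither an unknown radius nor an endogenous coefficient raises the price.

**Corollary 1.** *Under Assumption 2, the least price that can be achieved throughout a nonempty set $A$ is $\dim_PA$. Some estimator has price at most $1$ everywhere, and every estimator has price at least $1$ at Lebesgue-almost every $\alpha$.*

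**Examples 1–3 (Continued).** The least price is $0$ on a countable list, $1$ on an interval, and $\log2/\log3$ on the Cantor set. On the Liouville numbers it is $1$, the same as on the whole half-line.

## 4 Implications for Bandwidth Selection

### 4.1 When the smoothness is itself random

Definition 1 lets the path depend on the errors but keeps $\alpha$ fixed. We now let the index vary too. Let $p=1$ and $L>0$, and let $A$ be a nonempty set bounded away from $0$ and $\infty$. Call a pair $(\alpha_T,\beta_T)$ *admissible* if $\alpha_T$ is a random element of $A$ and
$$
\omega_T(a)\le L(a/T)^{\alpha_T}\qquad\text{for all }a\ge0 .
$$
Let $d_{\rm en}$ be the infimum of those $d>0$ for which some estimator satisfies
$$
P\big(|\hat\theta_T-\theta_T|>R_T(\alpha_T,L,d)\big)\to0 \tag{3}
$$
for every sequence of admissible pairs. Define $d_{\rm ex}$ in the same way, using only pairs in which $\alpha_T$ is independent of $\{(x_i,\varepsilon_i)\}$.

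**Theorem 4.** *Under Assumption 1,*
$$
d_{\rm ex}\le\overline{\dim}_BA,\qquad d_{\rm en}\le4\,\overline{\dim}_BA .
$$
*Under Assumption 2, both are equalities. The same estimator achieves both bounds.*

The reason for the factor four is as follows. Among the many windows in use, some window contains a noise fluctuation of nearly $z$ standard errors, where $z^2=2\lambda_T\overline{\dim}_BA$. A good estimator must ignore it. An endogenous index can select a window in which the fluctuation is $-z$ and hide a movement of $2z$ behind it.

**Example 1 (Continued).** On $\{1/2+1/k:k\ge1\}$, the price is $0$ for a fixed index, $1/2$ for an exogenous random index, and $2$ for an endogenous one.

### 4.2 The effect of breaks

Nishi's type-b class of order $\alpha'$ covers shrinking breaks and threshold effects. Its members satisfy $\omega_T(a_T)=O_p(T^{-\alpha'})$ for every $a_T=o(T)$. Adding such a component to the coefficient adds $O_p(T^{-\alpha'})$ to the bound of Theorem 1.

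If the budget gives weight $1/\log T$ to $n_+$ and $Q_T\to0$, then a pure type-b coefficient is estimated with error $O_p(T^{-\alpha'})$, simultaneously for all $\alpha'<1/2$. The restrictions in Theorem 2 therefore come from the type-a scale.

### 4.3 A guide for choosing the budget

For a list $\alpha_1,\alpha_2,\dots$ ordered by plausibility, use the windows $T^{2\alpha_m/(2\alpha_m+1)}$ with weights $q/\{m(m+1)\}$, keeping those allowed in a budget. The critical value for each entry then does not grow with $T$.

Without such a list, use the windows $e^k\in[n_-,n_+]$, $k\in\mathbb N$, with equal weights $1/(\lambda_T\log T)$. By Theorem 1, the error is $O_p\big((\lambda_T/T)^{\alpha/(2\alpha+1)}\big)$ for every $\alpha>0$.

## 5 Conclusion

The trade-off between the rate and the size of the class survives the passage from fixed bandwidths to arbitrary estimators. Countability decides whether the exact rate is available at a fixed error probability, metric entropy determines the order of the penalty, and packing dimension determines its constant.

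The results are asymptotic, and we have not studied finite-sample performance. They concern estimation error and do not provide adaptive confidence intervals. The exact constants are established for a scalar regressor.

## Appendix A: Proofs of the Main Results

We write $\beta_i$, $\theta$ and $\lambda$ for $\beta_{T,i}$, $\theta_T$ and $\lambda_T$, and put $e_T=\exp\{-(\log T)^{1/3}\}$. Every budget has $|\mathcal N|\le(\log T)^3$ and $1<z_n^2\le C\lambda$. If $g\ge0$ is even, integrable and nonincreasing on $[0,\infty)$, with $g(0)=1$, then
$$
\Big|\sum_{i\in\mathbb Z}g(i/n)-n\int g\Big|\le1. \tag{A.1}
$$

**Lemma 1.** *(i) Uniformly in $n\in[n_-,n_+]$,*
$$
\sum_iK_{n,i}=n\mu_{\alpha(n)}\{1+o(1)\},\qquad \sum_iK_{n,i}^2=nv_{\alpha(n)}\{1+o(1)\},\qquad n\|w_n\|^2\le1+o(1).
$$
*(ii) Under Assumption 1, for $j=1,2$ and each of the three sequences $\zeta_i$,*
$$
\max_{n\in\mathcal N\cup\{n_-\}}\Big\|\sum_iK_{n,i}^j\zeta_i\Big/\sum_iK_{n,i}^j\Big\|=O_p(e_T).
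$$

**Proof.** (i) Since $\alpha(n)\ge1/(2\sqrt{\log T})$, we have $\mu_{\alpha(n)}\ge v_{\alpha(n)}\ge c/\log T$. Apply (A.1), and note that $v_\alpha/\mu_\alpha^2=(\alpha+1)/(2\alpha+1)\le1$.

(ii) Let $g_a$ be the normalized weight at distance $a$ from $t$. The weighted average is a mixture of the plain averages over $|i-t|\le a$, with mixing probabilities $(2a+1)(g_a-g_{a+1})$ for $0\le a\le n$. The values $a\le\sqrt n$ have total probability at most $(2\sqrt n+1)g_0\le Cn^{-1/2}\log T$. By Assumption 1(b), the expected norm of the weighted average is at most
$$
C\{n^{-1/2}\log T+n^{-\kappa/2}+(n/T)^\kappa\}\le C\exp(-c\sqrt{\log T}).
$$
Sum over the windows and apply Markov's inequality. ∎

Decompose $\ell'\hat\beta_n-\theta=b_n+u_n$, where
$$
b_n=\ell'\hat\Omega_n^{-1}\sum_iw_{n,i}x_ix_i'(\beta_i-\beta_t),\qquad u_n=\ell'\hat\Omega_n^{-1}\sum_iw_{n,i}\xi_i .
$$
Let $G_T$ be the event that all required inverses exist and $|u_n|\le z_n\hat s_n$ for every $n\in\mathcal N$.

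**Lemma 2.** *Suppose that Assumption 1 holds and $\omega_T(n_-)=O_p(e_T)$.*

*(i) With probability tending to one, $|b_n|\le C\omega_T(n)$ for all $n\in\mathcal N$, where $C$ depends only on $\Omega$. If $p=1$, one can take $C=1$.*

*(ii) If $n\in\mathcal N$ is nonrandom, or independent of $\{(x_i,\varepsilon_i)\}$, then $\sqrt n\,u_n=O_p(1)$.*

*(iii) $\hat\sigma=\sigma+O_p(e_T)$.*

*(iv) $P(G_T)\ge1-Q_T-o(1)$.*

**Proof.** By Lemma 1, $\hat\Omega_n^{-1}=\Omega^{-1}+O_p(e_T)$ uniformly over $\mathcal N\cup\{n_-\}$.

(i) We have $|b_n|\le\|\hat\Omega_n^{-1}\|\operatorname{tr}(\hat\Omega_n)\,\omega_T(n)$. If $p=1$, then $b_n$ is, up to sign, a convex combination of the differences $\beta_i-\beta_t$.

(ii) Martingale differences are uncorrelated, so
$$
E\Big\|\sum_iw_{n,i}\xi_i\Big\|^2\le C\|w_n\|^2\le C/n. \tag{A.2}
$$
If $n$ is random, condition on it.

(iii) The arguments for (i) and (ii), applied to each coordinate, give $\delta:=\max_{|i-t|\le n_-}\|\beta_i-\hat\beta_{n_-}\|=O_p(e_T)$. With $w=w_{n_-}$,
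$$
\Big\|\hat\Sigma-\sum_iw_i\xi_i\xi_i'\Big\|\le2\delta\sum_iw_i\|\xi_i\|\|x_i\|^2+\delta^2\sum_iw_i\|x_i\|^4=O_p(e_T).
$$
Lemma 1(ii) then gives $\hat\Sigma=\Sigma+O_p(e_T)$.

(iv) We use Delyon's (2009) inequality $\exp(x-x^2/6)\le1+x+x^2/3$. It holds because the difference of the logarithms of the two sides vanishes at zero and has derivative $x^3/\{9(1+x+x^2/3)\}$. Put
$$
X_{n,i}=\frac{w_{n,i}}{\|w_n\|}\ell'\Omega^{-1}\xi_i,\qquad S_n=\sum_iX_{n,i},\qquad V_n=\sum_i\Big(\tfrac13X_{n,i}^2+\tfrac23E[X_{n,i}^2\mid\mathcal F_{i-1}]\Big).
$$
Successive conditioning gives $E\exp(aS_n-a^2V_n/2)\le1$ for all real $a$. Hence
$$
P(|S_n|>x,\ V_n\le v)\le2\exp\{-x^2/(2v)\}.
$$
Uniformly over $\mathcal N$, Lemma 1(ii) gives $V_n=\sigma^2+O_p(e_T)$. Summing (A.2) over $\mathcal N$ gives $u_n/\|w_n\|=S_n+O_p(e_T\log^{3/2}T)$, again uniformly.

Let $\eta=1/\log T$. Outside one event of probability $o(1)$, the inequality $|u_n|>z_n\hat s_n$ therefore implies $|S_n|>(1-\eta)\sigma z_n$ and $V_n\le(1+\eta)\sigma^2$. This has probability at most
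$$
2\exp\{-(1-3\eta)z_n^2/2\}=\pi_n\{1+o(1)\},
$$
uniformly in $n$. Sum over $\mathcal N$. ∎

**Lemma 3.** *On $G_T$, for every $n\in\mathcal N$,*
$$
|\tilde\theta_T-\theta|\le\max\Big\{|b_n|+|u_n|+z_n\hat s_n,\ \max_{n'\in\mathcal N,\ n'<n}|b_{n'}|\Big\}.
$$

**Proof.** Call the right side $R$. After window $n$ is visited, the current value lies in $I_n\subset[\theta-R,\theta+R]$. Each later interval $I_{n'}$ contains the point $\theta+b_{n'}$, which also lies in $[\theta-R,\theta+R]$. The projection of the current value onto $I_{n'}$ lies between that value and $\theta+b_{n'}$. It therefore stays in $[\theta-R,\theta+R]$. ∎

**Proof of Theorem 1.** Definition 1 gives $\omega_T(n_-)=O_p((n_-/T)^\alpha)=O_p(e_T)$. Combine Lemmas 1(i), 2 and 3, using that $\omega_T$ is nondecreasing. ∎

The lower bounds use random staircases. Given $\alpha,L>0$, an integer $M\ge1$ and a height $r\in(0,1]$, put $n=T(r/L)^{1/\alpha}$ and
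$$
\beta_i=r\,f\Big(\frac{i-t}{Un}\Big),\qquad f(u)=1-\frac{\lfloor M\min(|u|^\alpha,1)\rfloor}{M}, \tag{A.3}
$$
where $U$ is uniform on $[1,1+1/M]$ and independent of the errors.

**Lemma 4.** *For any sequence of heights in $(0,1]$, the array (A.3) belongs to $\mathrm{TVP}(\alpha,L)$. Moreover, $\beta_t=r$, $\omega_T(a)\le L(a/T)^\alpha$ for all $a$, and*
$$
\sum_i\beta_i^2\le r^2n\,(1+1/M)(v_\alpha+6/M)+1 .
$$

**Proof.** Since $0\le1-f(u)\le|u|^\alpha$ and $U\ge1$, we have $|\beta_i-\beta_t|\le L(|i-t|/T)^\alpha$. On $[-1,1]$, $f^2\le(1-|u|^\alpha)^2+3/M$, and $f$ vanishes elsewhere. The bound on $\sum\beta_i^2$ follows from (A.1).

Now take any date $t'$. The path is constant on $|i-t'|\le a$ unless one of the radii $Un(k/M)^{1/\alpha}$, $k=1,\dots,M$, is within $a$ of $|t'-t|$. This has probability at most $2M^{2+1/\alpha}a/n$. The oscillation never exceeds $r=L(a/T)^\alpha(n/a)^\alpha$, so it can exceed $BL(a/T)^\alpha$ only if $a/n<B^{-1/\alpha}$. It therefore does so with probability at most $2M^{2+1/\alpha}B^{-1/\alpha}$, uniformly in $t'$, $a$, $r$ and $T$. ∎

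The next lemma rests on the observation that the order of magnitude of a good estimate reveals $\alpha$. The counting is that of the strong converse in channel coding (Wolfowitz, 1957).

**Lemma 5.** *Let Assumption 2 hold, and let $A_0\subset(0,\bar\alpha]$. Fix $B\ge1$, $H>0$, $c_0\in(0,1)$ and a nonrandom array $g$. Suppose that, for all $T\ge T_0$ and every $\alpha\in A_0$, there is a path $\beta$, independent of the errors, with $\sum_i(\beta_i-g_i)^2\le H\sigma^2\psi_T$, under which the event*
$$
E_\alpha=\{\rho_T(\alpha)/B\le\hat\theta_T-g_t\le B\rho_T(\alpha)\}
$$
*has probability at least $c_0$. If $\psi_T\equiv1$, then $A_0$ is finite. If $\psi_T\to\infty$, then $\log N_T(A_0)\le\{H/2+o(1)\}\psi_T$.*

**Proof.** By conditioning on the path, we may take it to be nonrandom. The Neyman–Pearson lemma gives
$$
P_g(E_\alpha)\ge p_T:=\Phi\big(\Phi^{-1}(c_0)-\sqrt{H\psi_T}\big). \tag{A.4}
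$$
The derivative of $\log\rho_T(\alpha)$ in $\alpha$ is $-\log(T/\psi_T)/(2\alpha+1)^2$. Hence there is a constant $C_1$, depending only on $B$ and $\bar\alpha$, such that $E_\alpha$ and $E_{\alpha'}$ are disjoint whenever $|\alpha-\alpha'|>C_1/\log T$.

A maximal subset of $A_0$ with this spacing thus has at most $1/p_T$ points, so $N_T(A_0)\le(2C_1+1)/p_T$. If $\psi_T\equiv1$, this bound is constant, and $A_0$ is finite. If $\psi_T\to\infty$, then $\log(1/p_T)=\{H/2+o(1)\}\psi_T$. ∎

When we construct budgets below, we discard weights smaller than $(\log T)^{-3}$ and windows outside $[n_-,n_+]$. Weights assigned to the same window are added.

**Proof of Theorem 2.** *Sufficiency.* Let $n_T(\alpha)=T(\psi_T/T)^{1/(2\alpha+1)}$, so that
$$
\{n_T(\alpha)/T\}^\alpha=\{\psi_T/n_T(\alpha)\}^{1/2}=\rho_T(\alpha).
$$
For (a), use the single window $n_T(\alpha)$ and Lemma 2(i)–(ii).

For (b) and (c), write $A=\bigcup_mA_m$. In (b), let each $A_m$ be a single point and put $\bar Q_T=q$. In (c), subdivide the given sets so that each is bounded away from $0$ and $\infty$, and put $\bar Q_T=1/\psi_T$.

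Choose at most $N_T(A_m)$ points $\alpha'\in A_m$ such that every point of $A_m$ is within $1/\log T$ of one of them. Give each window $n_T(\alpha')$ the weight $\bar Q_T2^{-m}/N_T(A_m)$. Then $Q_T\le\bar Q_T$. For fixed $m$, we have $N_T(A_m)=O(\log T)$, so these windows are retained for large $T$. They satisfy $z_n^2=O(\psi_T)$.

Fix $\alpha\in A_m$, and let $n=n_T(\alpha')$ for a chosen point within $1/\log T$ of $\alpha$. Then $e^{-2}\le n/n_T(\alpha)\le e^2$, and so $\omega_T(n)+z_n/\sqrt n=O_p(\rho_T(\alpha))$. Theorem 1 shows that $\alpha$ is served.

*Necessity.* Suppose that $\hat\theta_T$ serves $\alpha$ at level $q$, and fix $q'\in(q,1)$. Use (A.3) with $L=M=1$ and $r=k\rho_T(\alpha)$. We claim that there are integers $k,T_0\ge1$ such that
$$
P(|\hat\theta_T-r|>r/2)\le q'\qquad\text{for all }T\ge T_0. \tag{A.5}
$$
Otherwise, choose $T_1<T_2<\cdots$ such that $k\rho_{T_k}(\alpha)\le1$ and (A.5) fails for multiplier $k$ at $T=T_k$. Use that height at $T=T_k$, and height $1$ at all other sample sizes. By Lemma 4, this is a single array in $\mathrm{TVP}(\alpha)$. At $T=T_k$, its error exceeds $k\rho_{T_k}(\alpha)/2$ with probability greater than $q'$. This contradicts Definition 2 and proves the claim.

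The paths in (A.5) have $r^2n=k^{2+1/\alpha}\psi_T$, so $\sum_i\beta_i^2\le Ck^{2+1/\alpha}\psi_T$. Let $A_{j,k,T_0}$ be the set of $\alpha\in A\cap[1/j,j]$ for which (A.5) holds with these $k$ and $T_0$. These countably many sets cover $A$. Lemma 5 applies to each of them with $g=0$, $B=2k$ and $c_0=1-q'$. This proves (b) and (c).

For (a), suppose that $\alpha<\alpha'$ are both served at level zero. The zero path belongs to $\mathrm{TVP}(\alpha')$, so $P_0(\hat\theta_T\ge\rho_T(\alpha)/2)\to0$. By (A.5) and the Neyman–Pearson bound (A.4), the same probability is bounded away from zero, a contradiction. ∎

**Proof of Theorem 3.** We use the identity
$$
r^2n^*v_\alpha=2d\sigma^2\lambda\qquad\text{for }r=R_T(\alpha,L,d),\quad n^*=T(r/L)^{1/\alpha}. \tag{A.6}
$$
Also, $\log n^*=\frac{2\alpha}{2\alpha+1}\log T+O(\log\lambda)$, uniformly for $\alpha$ in compact subsets of $(0,\infty)$.

*Sufficiency.* For each pair of rationals $0\le s<s'$, use (2) to cover $\{D\le s\}$ by countably many sets of upper box dimension less than $s'$, each bounded away from $0$ and $\infty$. List all these sets as $A_1,A_2,\dots$, and put $s_m=\overline{\dim}_BA_m$. Whenever $d>D(\alpha)$, there is an $m$ with $\alpha\in A_m$ and $s_m<d$.

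Let $\mathcal N_m$ consist of the windows $e^{k/\lambda}$, $k\in\mathbb Z$, such that
$$
\Big|\frac k\lambda-\frac{2\alpha}{2\alpha+1}\log T\Big|\le\lambda\qquad\text{for some }\alpha\in A_m .
$$
Then $|\mathcal N_m|\le C\lambda^2N_T(A_m)$. Give each of these windows the weight $2^{-m}/(\lambda|\mathcal N_m|)$. We have $Q_T\le1/\lambda\to0$. For fixed $m$, all of $\mathcal N_m$ is eventually retained, and
$$
\max_{n\in\mathcal N_m}z_n^2\le2\{s_m+o(1)\}\lambda. \tag{A.7}
$$

Fix an array in $\mathrm{TVP}(\alpha,L)$ and $d>D(\alpha)$. Choose $m$ as above and $d'\in(s_m,d)$. Let $r=R_T(\alpha,L,d')$ and $n^*=T(r/L)^{1/\alpha}$. There is a window $n\in\mathcal N_m$ with $n/n^*\to1$, and it satisfies $\alpha(n)\to\alpha$.

Apply Definition 1 at the scales $jn/J$, $j=1,\dots,J$, use the monotonicity of $\omega_T$, and let $J\to\infty$. This gives $\omega_T(a)\le r\{(a/n)^\alpha+o_p(1)\}$ uniformly in $a\le n$. Since $\alpha(n)\to\alpha$,
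$$
|\beta_i-\beta_t|\le r\{1-K_{n,i}+o_p(1)\}\qquad\text{uniformly in }|i-t|\le n .
$$
Lemma 1 now yields
$$
|b_n|\le r\Big\{1-\frac{\sum_iK_{n,i}^2x_i^2}{\sum_iK_{n,i}x_i^2}+o_p(1)\Big\}=r\Big\{1-\frac{v_\alpha}{\mu_\alpha}+o_p(1)\Big\}. \tag{A.8}
$$
By Lemmas 1(i) and 2(iii) and (A.6),
$$
\sqrt{2d'\lambda}\,\hat s_n=\frac{\sigma}{\mu_\alpha}\sqrt{\frac{2d'\lambda v_\alpha}{n}}\,\{1+o_p(1)\}=r\Big\{\frac{v_\alpha}{\mu_\alpha}+o_p(1)\Big\}. \tag{A.9}
$$
By (A.7), $z_n\le\sqrt{2d'\lambda}$ for large $T$. Lemma 2(ii) gives $u_n=o_p(r)$, and Lemma 2(i) gives $\max_{n'<n}|b_{n'}|\le\omega_T(n)\le r\{1+o_p(1)\}$.

Since $P(G_T)\to1$, Lemma 3 shows that $|\tilde\theta_T-\theta|\le r\{1+o_p(1)\}$. The ratio $R_T(\alpha,L,d)/r$ is a constant greater than one, so the price is at most $d$. Let $d\downarrow D(\alpha)$.

*Necessity.* Suppose that an estimator has price at most $s$ on a set $A$. Fix $s<d<d'<d''$ and an integer $j$. For $\alpha\in A\cap[1/j,j]$, use (A.3) with $L=1$ and $r=R_T(\alpha,1,d')$. By Lemma 4 and (A.6), we can choose $M$ so that $\sum_i\beta_i^2\le2d''\sigma^2\lambda$ for all these $\alpha$ and all large $T$.

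Let $A_{j,T_0}$ consist of those $\alpha\in A\cap[1/j,j]$ for which
$$
P\big(|\hat\theta_T-r|\le R_T(\alpha,1,d)\big)\ge1/2\qquad\text{for all }T\ge T_0. \tag{A.10}
$$
These sets cover $A$. On $[1/j,j]$, the ratio $R_T(\alpha,1,d)/r=(d/d')^{\alpha/(2\alpha+1)}$ is bounded above by a constant less than one. With $\psi_T=\lambda$, the ratio $r/\rho_T(\alpha)$ is bounded away from $0$ and $\infty$.

Lemma 5 therefore applies with $H=2d''$ and gives $\overline{\dim}_BA_{j,T_0}\le d''$. Thus $\dim_PA\le d''$. Let $d''\downarrow s$. ∎

**Proof of Corollary 1.** For the first two assertions, take $D$ constant on $A$ and infinite elsewhere, or take $D\equiv1$. For the last, the set where the price is at most $1-1/m$ has packing dimension less than one, and hence Lebesgue measure zero. Take the union over $m$. ∎

**Proof of Theorem 4.** Put $s=\overline{\dim}_BA$.

*Upper bounds.* Use the budget from the proof of Theorem 3 with the single set $A_1=A$. Lemma 2 applies because $\omega_T(n_-)\le L(n_-/T)^{\inf A}$. Given $d'$, define $r$, $n^*$ and $n$ as in that proof, with $\alpha_T$ in place of $\alpha$.

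Admissibility bounds $\omega_T$ pathwise, Lemma 1 is uniform over the windows, and $A$ is bounded away from $0$ and $\infty$. Hence (A.8), (A.9) and the bound on $\max_{n'<n}|b_{n'}|$ continue to hold.

If $\alpha_T$ is independent of the regressors and errors, so is $n$. Then $u_n=o_p(r)$ by Lemma 2(ii), and the error is at most $r\{1+o_p(1)\}$ for every $d'>s$.

In general, take $d'>4s$. On $G_T$, (A.7) gives $|u_n|+z_n\hat s_n\le2z_n\hat s_n\le\sqrt{2d'\lambda}\,\hat s_n$ for large $T$. Lemma 3 again bounds the error by $r\{1+o_p(1)\}$.

*Exogenous lower bound.* Suppose that (3) holds for all pairs with nonrandom $\alpha_T$. Since the sequence $\alpha_T$ is arbitrary, the analogue of (A.10) with radius $L$ holds with one $T_0$ for all $\alpha\in A$. The necessity argument for Theorem 3 then applies to $A$ itself and gives $s\le d$.

*Endogenous lower bound.* Normalize $\sigma=1$. Suppose that (3) holds for all admissible pairs with some $d<4s$, and fix $d'\in(d,4s)$. Along a subsequence of sample sizes, $A$ contains points $\alpha_0<\dots<\alpha_{m+1}$, spaced at least $\lambda/\log T$ apart, with $m\ge e^{\{s-o(1)\}\lambda}$. We work along this subsequence.

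Put $r_j=R_T(\alpha_j,L,d')$ and $n_j=T(r_j/L)^{1/\alpha_j}$. The spacing implies $r_{j+1}/r_j\le e^{-c\lambda}$ and $n_j/n_{j+1}\le e^{-c\lambda}$. For $1\le j\le m$, define vectors in $\mathbb R^T$ by
$$
f_j(i)=r_j\Big(1-\Big|\frac{i-t}{n_j}\Big|^{\alpha_j}\Big)_+,\qquad h_j(i)=f_j(i)\,1\{|i-t|>n_{j-1}\}.
$$
The $h_j$ have disjoint supports. By (A.1) and (A.6), uniformly in $j$,
$$
\|f_j-h_j\|^2\le3n_{j-1}r_j^2\to0,\qquad \|h_j\|^2=2d'\lambda\{1+o(1)\}. \tag{A.11}
$$

Let $W\sim N(0,I_T)$, and put $Z_j=h_j'W/\|h_j\|$ and $a_j=2Z_j/\|h_j\|$. Fix $\eta\in(0,1)$. The events $\{1-\eta\le|a_j|\le1\}$ are independent, and each has probability at least $e^{-\{d'/4+o(1)\}\lambda}$. Since $d'/4<s$, at least one occurs with probability tending to one. Let $J$ be the largest index for which it occurs, and set
$$
\varepsilon=W-a_Jh_J,\qquad \beta=a_Jf_J,\qquad \alpha_T=\alpha_J .
$$
If there is no such index, set $\varepsilon=W$, $\beta=0$ and $\alpha_T=\alpha_{m+1}$.

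The pair is admissible because $|a_J|\le1$. The map from $W$ to $\varepsilon$ only changes the sign of $Z_J$, and $J$ depends only on $|Z_1|,\dots,|Z_m|$. Hence $\varepsilon\sim N(0,I_T)$, as Assumption 2 requires.

The data are $y=W+a_J(f_J-h_J)$. The event $\{J=j\}$ and the value $a_j$ depend only on the coordinates of $W$ with $|i-t|>n_{j-1}$, whereas $f_j-h_j$ is supported on the other coordinates. Conditioning on the former coordinates gives, for every Borel set $E$,
$$
|P(y\in E,J=j)-P(W\in E,J=j)|\le\|f_j-h_j\|\,P(J=j).
$$
By (A.11), the total variation distance between the laws of $y$ and $W$ tends to zero.

The pair $(\alpha_{m+1},0)$ is also admissible, and its data have the law of $W$. So (3) implies $|\hat\theta_T(W)|\le r_{m+1}$ with probability tending to one, and the same is then true of $\hat\theta_T(y)$. But $|\theta|\ge(1-\eta)r_J$ and $r_{m+1}\le e^{-c\lambda}r_J$. Thus, with probability tending to one,
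$$
|\hat\theta_T(y)-\theta|\ge(1-\eta-e^{-c\lambda})\,R_T(\alpha_T,L,d').
$$
For small $\eta$ and large $T$, the right side exceeds $R_T(\alpha_T,L,d)$, because $d'>d$ and $\inf A>0$. This contradicts (3). ∎

## Appendix B: Fixed Functions of Time

The paths (A.3) change with $T$. We show that the restrictions in Theorem 2 do not depend on this feature.

**Proposition B.1.** *Let Assumption 2 hold, and let $A\subset(0,1)$. The "only if" statements of Theorem 2 remain true when Definition 2 is imposed only on arrays $\beta_{T,i}=f(i/T)$, where $f$ is a fixed, nonrandom function on $[0,1]$ that is Hölder continuous with exponent $\alpha$.*

**Proof.** Fix $\alpha\in A$ and $q'\in(q,1)$. Write $[f]_\alpha$ for the Hölder seminorm. The set $\mathcal H=\{f:\|f\|_\infty\le1,\ [f]_\alpha\le1\}$ is complete in the supremum norm. It is the union over $k$ of the sets
$$
\mathcal H_k=\big\{f\in\mathcal H:\ P_f\big(|\hat\theta_T-f(t/T)|>k\rho_T(\alpha)\big)\le q'\text{ for all }T\ge k\big\}.
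$$
For each $T$, the law $P_f$ is continuous in total variation as a function of $f$. By Fatou's lemma, the displayed probability is lower semicontinuous in $f$, so each $\mathcal H_k$ is closed. By Baire's theorem, some $\mathcal H_k$ has an interior point relative to $\mathcal H$.

Polynomials $g$ with rational coefficients, $\|g\|_\infty<1$ and $[g]_\alpha<1$ are dense in $\mathcal H$. To see this, shrink $f$ slightly, extend it by constants outside $[0,1]$, mollify it, and approximate the result in $C^1$. Hence there are such a polynomial $g$ and an integer $j$ with $\max(\|g\|_\infty,[g]_\alpha)\le1-1/j$, for which every element of $\mathcal H$ within $1/j$ of $g$ lies in $\mathcal H_k$.

Put $r=2k\rho_T(\alpha)$. When $r\le1/j$, the function
$$
f_T(u)=g(u)+\big(r-|u-t/T|^\alpha/j\big)_+
$$
belongs to $\mathcal H_k$. Under $f_T$, for $T\ge k$, we therefore have
$$
k\rho_T(\alpha)\le\hat\theta_T-g(t/T)\le3k\rho_T(\alpha)
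$$
with probability at least $1-q'$. Also,
$$
\sum_i\{f_T(i/T)-g(i/T)\}^2\le r^2\{2T(jr)^{1/\alpha}+1\}\le\{2j^{1/\alpha}(2k)^{2+1/\alpha}+1\}\psi_T .
$$

Group the points $\alpha\in A$ according to $(g,j,k)$ and an integer $l$ with $\alpha\ge1/l$. There are countably many groups, and Lemma 5 applies to each. This proves parts (b) and (c).

For part (a), suppose that $A$ also contains some $\alpha'>\alpha$. The polynomial $g$ is Hölder continuous with exponent $\alpha'$, so $P_g(\hat\theta_T-g(t/T)\ge k\rho_T(\alpha))\to0$. This contradicts the Neyman–Pearson bound (A.4). ∎
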